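# The Value of Free-support Resampling in High-dimensional Linear Gaussian Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-support resampling creates new particles as convex combinations of old ones, and has been proposed for problems whose dimension is large relative to the particle size. We determine how much it can gain in a continuously observed Ornstein–Uhlenbeck model with known initial state and bootstrap propagation. We prove a non-asymptotic lower bound on the error of the filter mean for every scheme that does not increase expectations of convex functions, however often it resamples. This class contains Wasserstein-Dirichlet resampling, the ensemble transform, and all unbiased schemes. When the noise covariance has bounded condition number, each of them needs exponentially many particles to track the Kalman mean.

For isotropic noise we find the exact constants. Let $p$ be the stationary posterior variance, and let the dimension and then the horizon grow, with subexponentially many particles. The optimal squared error per coordinate tends to $p+p^3$ for unbiased schemes and to $p^3$ for the larger class. Equal-weight schemes approach both values. Free support is thus worth exactly one posterior variance in this limit.

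## 1 Introduction

Resampling replaces a weighted particle measure $\mu=\sum_iW_i\delta_{x_i}$ by a random measure $\nu$ with more even weights. Classical schemes satisfy $\mathbb E\nu=\mu$, and so can only copy or delete particles. Transport-based schemes also average particles, and satisfy the weaker relation

$$\mathbb E\,\nu(\varphi)\le\mu(\varphi)\qquad\text{for every convex }\varphi. \tag{1}$$

This article measures what the weaker requirement buys in sequential Monte Carlo (SMC).

### 1.1 Background and problem formulation

Li, Meng and Liu (2026) introduced Wasserstein-Dirichlet resampling (WDR) for filters that can afford few particles. In linear Gaussian experiments, WDR estimates the Kalman mean more accurately than classical schemes. Their error bound concerns a single step and is smallest in the unbiased case, so it does not account for this gain. They leave the error of the full recursion open.

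We ask how far the gain could be pushed by a better coupling, a better randomization, or more frequent resampling. With observations at unit intervals, a short argument shows that a subexponential filter is asymptotically no better than the prior mean (Remark 1). Frequent observations are different. Keeping the better of two descendants every $1/d$ time units moves a particle at speed of order $\sqrt d$ in any chosen direction, which is the scale of the signal. We therefore allow continuous observation and arbitrarily frequent resampling.

### 1.2 Related work

Existing work falls into three groups.

The first concerns importance sampling without intermediate resampling. Bickel, Li and Bengtsson (2008) and Snyder, Bengtsson and Morzfeld (2015) study weight collapse, and Chatterjee and Diaconis (2018) identify the necessary sample size. Taghvaei and Mehta (2021) obtain an exponential particle requirement in a simplified continuous-time problem. Such results do not rule out a cure by many small steps, which exists for some static targets (Beskos, Crisan and Jasra, 2014).

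The second includes resampling. The closest work is Surace, Kutschireiter and Pfister (2019). They observe exponential scaling numerically in an Ornstein–Uhlenbeck model, and note that the arguments against a cure by resampling are mostly heuristic. Golowich et al. (2026) prove a nearly logarithmic lower bound in the horizon for myopic particle methods.

The third develops transport resampling (Reich, 2013; Corenflos et al., 2021). Its loss of ensemble spread is well known (Acevedo, de Wiljes and Reich, 2017). In evolution strategies, the cancellation of mutation noise by averaging is called genetic repair (Beyer, 2001). We know of no earlier lower bound covering all schemes that satisfy (1).

### 1.3 Contributions

All main results concern the model and bootstrap filters of Section 2.1.

First, Theorem 1 bounds the filtering error from below under (1), uniformly in the number of resampling steps. For unbiased schemes, the leading term is larger by the posterior variance.

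Second, Theorem 2 shows that both bounds are sharp for isotropic noise and long horizons, even among equal-weight schemes. The construction uses the Kalman mean and serves only to prove sharpness.

Third, we show that WDR itself beats every subexponential unbiased filter when mean reversion is strong enough, and that the lower bound fails if (1) is weakened to preservation of the mean.

Section 2 gives preliminaries, Section 3 the construction, Section 4 the theorems, and Section 5 examples. Section 6 concludes. Proofs are in Section S1.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\mu(\varphi)=\int\varphi\,d\mu$.

### 2.1 Sequential Monte Carlo

Let $a\ge0$ and $0\prec\Gamma\preceq I_d$. With independent Brownian motions $B,B'$, the model is

$$dX_t=-aX_t\,dt+\Gamma^{1/2}dB_t,\qquad dY_t=X_t\,dt+dB'_t,\qquad X_0=Y_0=0. \tag{2}$$

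The posterior is $\mathcal N(M_t,P_t)$, where

$$dM_t=-aM_t\,dt+P_t\,dJ_t,\qquad \dot P_t=\Gamma-2aP_t-P_t^2,\qquad M_0=0,\ P_0=0.$$

The innovation $dJ_t=dY_t-M_t\,dt$ is a Brownian motion (Bain and Crisan, 2009).

A *filter* has $n$ weighted particles, all started at the origin, and an arbitrary finite deterministic grid in $[0,T]$. It proceeds as follows.

1. **Propagation.** Between grid times, particle $x_i$ follows the signal equation with its own Brownian motion $B^i$.
2. **Weighting.** Its log-weight has increment $x_i\cdot dY-\frac12|x_i|^2dt$. The normalized weights $W_i$ define the measure $\mu_t$.
3. **Resampling.** At a grid time, the measure is replaced by a probability measure with at most $n$ atoms. The rule may use the whole past of the data and particles, and fresh randomness.

The rule may leave the measure unchanged, so adaptive resampling is included. So is propagation of $K$ descendants from each of $m$ particles, with $n=mK$. Let $\mathcal F_t$ be the history of the data and the filter. We study

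$$\mathrm{MSE}=\frac1T\int_0^T\mathbb E|e_t|^2dt,\qquad e_t=\sum_iW_ix_i-M_t .$$

**Remark 1.** Li, Meng and Liu use the discrete model $X^{(t)}=0.95X^{(t-1)}+\xi^{(t)}$, with initial and noise covariances at most $I_d$. Suppose resampling stays in the convex hull. The filter mean is then $\hat M_t=\sum_{s\le t}0.95^{t-s}\bar\xi_s$, where $\bar\xi_s$ lies in the convex hull of $n$ Gaussian vectors independent of the data. The Gaussian maximal inequality gives $\mathbb E\,\hat M_t\cdot M_t\le20\sqrt{2\log n}\,\mathbb E|M_t|$. By Cauchy–Schwarz,

$$\|\hat M_t-M_t\|_{L^2}\ge\|M_t\|_{L^2}-20\sqrt{2\log n}.$$

This argument gives nothing once there are order $d$ resampling steps per unit time.

### 2.2 Barycentric resampling

A filter is *barycentric* if, for every value of the past, each resampling step satisfies (1). It is *unbiased* if equality holds for all $\varphi$. Taking $\varphi$ to be the distance to the convex hull of the input shows that barycentric outputs lie in that hull. In particular, the particles have moments of all orders.

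WDR takes a coupling $\Pi$ of $W$ and $m^{-1}1_m$ and returns the points

$$Z_j=\sum_iV_i^{(j)}x_i,\qquad V^{(j)}\sim\mathrm{Dirichlet}(\tau m\Pi_{\cdot j}).$$

Jensen's inequality gives $m^{-1}\sum_j\mathbb E\varphi(Z_j)\le\sum_{i,j}\Pi_{ij}\varphi(x_i)=\mu(\varphi)$. Thus WDR is barycentric for every $\tau\in[0,\infty]$ and every feasible coupling, optimal or not. The same calculation covers truncated WDR, the ensemble transform, and its entropic version.

Define unnormalized weights by

$$d\log w_i=u_i\cdot dJ-\tfrac12|u_i|^2dt,\qquad u_i=x_i-M. \tag{3}$$

This differs from step 2 by a term common to all particles. Put $\rho_t=\sum_iw_i\delta_{x_i}$, with $\rho_0(1)=1$ and total mass unchanged by resampling. Then $d\rho_t(1)=\rho_t(1)\,e_t\cdot dJ_t$, so

$$\log\rho_T(1)=\int_0^Te\cdot dJ-\frac12\int_0^T|e|^2dt,\qquad \mathrm{MSE}=-\frac2T\,\mathbb E\log\rho_T(1). \tag{4}$$

This is a form of the identity between relative entropy and mismatched filtering error (Weissman, 2010).

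## 3 Method

In this section $\Gamma=I_d$, so $P_t=p_tI_d$. The function $p_t$ is concave and increases to

$$p=\sqrt{a^2+1}-a,\qquad 2ap=1-p^2 .$$

We construct *relay resampling*. A light cluster of particles, the leader, is steered towards $M_t$ by selection. Selection costs weight, so the leader survives only if the bulk of the population fits the data less well. The leader therefore emits unsteered clusters, the followers, and each becomes the bulk once it has drifted far enough.

### 3.1 The schedule

Fix an integer $k\ge1$, the number of particles to be averaged. Set $\sigma_t^2=1/k+p_t^2$ and $\gamma_t=\min(p,t/5)$. The planned squared errors per coordinate of the leader, and of a follower born at time $s$, solve

$$\dot y=-2(a+\gamma)y+\sigma^2,\quad y(0)=0;\qquad \dot y_s=-2ay_s+\sigma^2,\quad y_s(s)=y(s).$$

**Lemma 1.** *For every $\alpha>0$ there are increasing unbounded sequences of rationals $s_j,t_j$, with $s_0=t_0=0$ and $s_j<t_j$ for $j\ge1$, such that the function $g$ equal to $y_{s_j}$ on $[t_j,t_{j+1})$ satisfies:*

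1. *$(1+\gamma^2)y\le g$ everywhere;*
2. *$g\le p/k+p^3+\alpha$ on $[t_1,\infty)$;*
3. *$y_{s_j}<g$ on $[s_j,t_j)$, and $y_{s_j}>g$ on $[t_{j+1},\infty)$.*

Fix an integer horizon $T$ and use the followers with $t_j\le T$. Each cluster has a *rate* $r$ and a *handicap* $h$. For the leader, $r=(1+\gamma^2)y$ and $h\equiv\varepsilon$. For follower $j$,

$$r=y_{s_j},\qquad h(t)=\min\Big\{\varepsilon,\int_{t_j}^t(y_{s_j}-g)\Big\},\qquad t\ge s_j .$$

By property 3, this handicap is nonnegative and vanishes on $[t_j,t_{j+1}]$. Take $\varepsilon>0$ small enough that $h(s_j)=\varepsilon$ for every follower $j\ge1$. The weight of each cluster will be roughly $e^{-dh(t)/2}$.

### 3.2 The resampling operator

Use $n=\lceil e^{2\varepsilon d}\rceil$ particles and a regular grid of mesh $\delta$ containing $T$ and the birth times. Initially $\lceil ne^{-\varepsilon d/2}\rceil$ particles form the leader, and the rest form follower 0.

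At the start of a grid step $[s,t]$, all particles of a cluster share a location $x$. Let $\hat x$ be the Kalman mean restarted there:

$$d\hat x_{t'}=-a\hat x_{t'}\,dt'+p_{t'-s}(dY_{t'}-\hat x_{t'}\,dt'),\qquad \hat x_s=x. \tag{5}$$

For the leader, let $\chi$ be the density of $\mathcal N(\hat x_t-\gamma_t\delta(\hat x_t-M_t),\,p_\delta I_d)$ with respect to $\mathcal N(\hat x_t,p_\delta I_d)$. Put $\Lambda=\exp\{\frac d2\int_s^t\gamma^2y+d\delta^{3/2}\}$.

**Algorithm 1 (relay resampling at time $t$).**

1. Multiply the weights in each cluster by $\exp\{-\frac d2[h(t)-h(s)+\int_s^t(g-r)]\}$. For follower $j$, multiply by zero instead if $t>t_j$ and $h(t)=\varepsilon$.
2. Multiply the weight of each leader particle $x_i$ further by $\Lambda^{-1}\chi(x_i)\mathbf 1\{\chi(x_i)\le\Lambda\}$.
3. Let $\pi$ be the normalized mass removed. With probability $\pi$, *abort*: put all particles at one draw from the removed mass, and use multinomial resampling thereafter.
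4. Otherwise, allocate the $n$ particles to clusters in proportion to retained mass, by systematic resampling. Independently, place each cluster at the average of $k$ independent draws from its retained weights.
5. If $t=s_j$, relabel half of the leader's particles, rounded down, as follower $j$.

By Lemma 1, all multipliers lie in $[0,1]$. Step 3 restores the removed mass in expectation. Hence the output, which has equal weights, is unbiased for $k=1$ and barycentric for every $k$.

## 4 Theoretical results

### 4.1 Lower bounds

Let $S_t$ solve the Riccati equation of the dual control problem,

$$-\dot S_t=I_d-2aS_t-\Gamma S_t^2,\qquad S_T=0, \tag{6}$$

and define

$$\mathcal B_T=\frac1T\int_0^T\operatorname{tr}(S_tP_t^2)\,dt,\qquad \mathcal V_T=\frac1T\int_0^T\operatorname{tr}P_t\,dt .$$

The second quantity is the average posterior variance. It is also the MSE of a single exact posterior draw.

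**Theorem 1.** *In model (2), put $\ell=1+\log n$ and suppose $4\ell\le\operatorname{tr}\Gamma$. For every $T>0$ and every grid:*

*(a) every barycentric filter satisfies*
$$\mathrm{MSE}\ge\mathcal B_T-17\sqrt{\ell\operatorname{tr}\Gamma};$$

*(b) every unbiased filter satisfies, for all $\eta\in(0,1]$,*
$$\mathrm{MSE}\ge\mathcal B_T+(1-\eta)\mathcal V_T-17\sqrt{\ell\operatorname{tr}\Gamma/\eta}.$$

If the eigenvalues of $\Gamma$ lie in $[1/\kappa,1]$, then $\mathcal B_T\ge cd$ with $c=c(a,\kappa,T)>0$. An error below $cd/2$ then requires $n\ge e^{c'd-1}$ for some $c'>0$. This applies to WDR with any concentration parameter, number of descendants, and resampling threshold. By (b), an unbiased filter with $\log n=o(d)$ is asymptotically worse than one exact posterior draw.

### 4.2 Sharpness

For $\Gamma=I_d$, let $R_{\rm bar}(T)$ be the infimum of $\limsup_{d\to\infty}\mathrm{MSE}/d$ over sequences of barycentric filters with $\log n=o(d)$. Define $R_{\rm unb}(T)$ in the same way for unbiased filters.

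**Theorem 2.** *In model (2) with $\Gamma=I_d$ and any $a\ge0$,*

$$\lim_{T\to\infty}R_{\rm bar}(T)=p^3,\qquad \lim_{T\to\infty}R_{\rm unb}(T)=p+p^3 .$$

*The limits are the same if resampling must return equal weights.*

The two constants have a common interpretation. A lineage steered with drift $b$ loses log-weight at rate $\frac12(|b|^2+|x-M|^2)$. The optimal control makes $|b|^2+|x-M|^2$ equal, on average, to $p$ per unit of noise variance in $x-M$. Innovations contribute variance $p^2$, and propagation contributes variance $1$. Averaging removes the second contribution and leaves the first.

## 5 Examples

### 5.1 A benchmark model

Surace, Kutschireiter and Pfister (2019) use $dX=-X\,dt+\sqrt2\,dB$ and $dY=2X\,dt+dB'$. They measure squared error per coordinate against the signal, for which the exact filter has stationary error $1/2$. In their simulations, the bootstrap filter needs exponentially many particles to reach $1$ or $0.85$.

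Started from a known state, this model rescales to (2) with $\Gamma=I_d$, $a=1/\sqrt8$ and $p^2=1/2$. Theorem 2 gives optimal long-run signal errors of $5/4$ for unbiased filters and $3/4$ for barycentric filters. Over long horizons, both targets therefore require exponentially many particles under every unbiased scheme. Both can be reached with subexponentially many under a barycentric scheme.

### 5.2 Two small ensembles

**Proposition 1.** *Let $\Gamma=I_d$, fix $d$ and $T$, and resample at every multiple of $\delta$.*

*(a) If $a>0$, then WDR with $m=1$, $K$ descendants and concentration $\tau$ satisfies*
$$\limsup_{\delta\to0}\frac{\mathrm{MSE}}d\le\frac{\theta p+p^3}{1-p^2},\qquad\theta=\frac{\tau+K}{K(\tau+1)}.$$

*(b) Replace the particles by the $2d$ equally weighted points obtained by moving their mean by $\pm\sqrt{dp_t}$ along each axis. Then $\limsup_{\delta\to0}\mathrm{MSE}\le T/4$.*

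The bound in (a) is below $p+p^3$ whenever $\theta+p^2+p^4<1$. For the default values $\tau=30$ and $K=3$, this holds for all $a\ge1/2$. For large $T$ and $d$ and small $\delta$, WDR with three propagated particles then beats every subexponential unbiased filter. Its ensemble covariance tends to zero, so the advantage comes from averaging out propagation noise and not from using the data.

The scheme in (b) uses the cubature points of Arasaratnam and Haykin (2009). It preserves the mean, violates (1), and has error $O(1/d)$ per coordinate. Convexity is therefore essential in Theorem 1.

## 6 Concluding remarks

In the isotropic model (2), with subexponentially many particles, barycentric resampling lowers the optimal long-run error by one posterior variance and no more. Further gains require leaving this class of filters, for example through covariance correction, guided proposals, or localization.

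Several questions remain. We have not determined the error of WDR with its own optimal coupling for general $m$, or whether polynomially many equal-weight particles attain the limits in Theorem 2. Nonlinear models are not covered. Finally, the constant 17 makes Theorem 1 uninformative in dimensions as small as 100.

## S1 Technical details

### S1.1 Proof of Theorem 1

The proof twists the particle measure by a quadratic value function, as in controlled SMC (Heng et al., 2020). It removes the observation integral by parts, as in robust filtering (Clark, 1978). The twist is chosen to be convex in case (a), and it looks only a short time into the future.

Set $\eta=1$ in case (a). All matrices below are functions of $\Gamma$, so they commute. Comparing the two Riccati equations gives $\Gamma S_t=P_{T-t}$. With $H=(a^2I_d+\Gamma)^{1/2}$, comparison with the fixed points gives $0\preceq P_t\preceq H-aI_d$ and $0\preceq S_t\preceq(H+aI_d)^{-1}$. Define

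$$G_t=I_d+S_tP_t\preceq2I_d,\qquad A_t=aI_d+(1-\eta)\Gamma S_t\succeq0 .$$

Let $\dot z=-az+\Gamma S(M-z)$ with $z_0=0$. For a point $x$, write $u=x-M$ and $v=x-z$. The difference $\zeta=u-v$ does not depend on $x$. Along particle $i$,

$$du=-au\,dt+\Gamma^{1/2}dB^i-P\,dJ,\qquad dv=(-av+\Gamma S\zeta)\,dt+\Gamma^{1/2}dB^i .$$

**Step 1: the twist.** Put $L_0=2\sqrt{\ell/(\eta\operatorname{tr}\Gamma)}$, $N=\lceil T/L_0\rceil$ and $L=T/N$. Then $\eta L^2\le1$. Divide $[0,T]$ into $N$ blocks of length $L$, unrelated to the resampling grid. On the block $[s,s+L]$ define

$$c_t=\frac{\eta(t-s)}2,\qquad \lambda_t=\int_t^{s+L}\exp\Big(-\int_t^{t'}A\Big)G_{t'}\,dJ_{t'},$$

$$f_t(x)=-\tfrac12u^\top S_tu+\tfrac\eta2v^\top S_tv+\lambda_t\cdot v+\tfrac12c_t|v|^2 .$$

The vector $\lambda_t$ is centered Gaussian and independent of $\mathcal F_t$, with covariance at most $4(s+L-t)I_d$. It satisfies $d\lambda=A\lambda\,dt-G\,dJ$.

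Although $\lambda$ anticipates, the ordinary product rule holds for $\lambda\cdot v$. To see this, write $\lambda_t=\Phi_t(\Xi_{s+L}-\Xi_t)$, where $\Phi_t=\exp\int_s^tA$ and $\Xi_t=\int_s^t\Phi^{-1}G\,dJ$. Apply Itô's formula to the adapted processes $\Phi v$ and $\Xi\cdot\Phi v$, noting that $v$ and $J$ have zero covariation. The vector $\Xi_{s+L}$ can then be moved inside the $dB^i$ integral, because $B^i$ remains Brownian in the filtration $\mathcal G_t=\mathcal F_t\vee\sigma(Y)$.

**Step 2: propagation and weighting.** Put $q=\lambda+cv$, so that $\nabla f=-Su+\eta Sv+q$. By (3) and Itô's formula,

$$d\big(\log w_i+f_t(x_i)\big)=\zeta\cdot G\,dJ+\nabla f\cdot\Gamma^{1/2}dB^i-\tfrac12|\Gamma^{1/2}\nabla f|^2dt+\Psi\,dt,$$

where

$$\begin{aligned}\Psi={}&-\tfrac12u^\top(\dot S+I_d-2aS-\Gamma S^2)u+\tfrac\eta2v^\top\big(\dot S-2aS-(2-\eta)\Gamma S^2\big)v\\&-c\,v^\top Av+\tfrac\eta4|v|^2+\tfrac12q^\top\Gamma q\\&+\tfrac c2\operatorname{tr}\Gamma-\tfrac{1-\eta}2\operatorname{tr}(\Gamma S)-\tfrac12\operatorname{tr}(SP^2).\end{aligned}$$

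By (6), the first term vanishes and the second equals $-\frac\eta2v^\top(I_d+(1-\eta)\Gamma S^2)v$, which is at most $-\frac\eta2|v|^2$. Since $c^2\le\eta^2L^2/4\le\eta/4$, we also have $\frac12q^\top\Gamma q\le\lambda^\top\Gamma\lambda+\frac\eta4|v|^2$. Hence

$$\Psi\le\bar\Psi:=\lambda^\top\Gamma\lambda+\tfrac c2\operatorname{tr}\Gamma-\tfrac{1-\eta}2\operatorname{tr}(\Gamma S)-\tfrac12\operatorname{tr}(SP^2).$$

The process $D_t=\int_s^t\zeta\cdot G\,dJ+\int_s^t\bar\Psi$ depends only on $Y$. Thus $e^{-D_t}w_ie^{f_t(x_i)}$ is a stochastic exponential in $B^i$ times a nonincreasing process. Between grid times, $e^{-D_t}\rho_t(e^{f_t})$ is therefore a nonnegative $\mathcal G_t$-supermartingale, conditionally on $\mathcal G_s$.

**Step 3: resampling.** The fresh randomness at a grid time is independent of the past and of $Y$, so $f_t$ may be treated as fixed. In case (b), resampling preserves the conditional mean of $\rho_t(e^{f_t})$. In case (a), the Hessian of $f_t$ is $c_tI_d\succeq0$. Then $e^{f_t}$ is convex, and by (1) the conditional mean does not increase.

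The supermartingale property therefore holds over the whole block. The variable $\log\rho_t(e^{f_t})$ is integrable, since it differs from $\log\rho_t(1)$ by at most $\max_i|f_t(x_i)|$. By Jensen's inequality, its expected increase over the block is at most

$$\mathbb ED_{s+L}\le\frac{17}8L^2\operatorname{tr}\Gamma-\frac12\int_s^{s+L}\big[\operatorname{tr}(SP^2)+(1-\eta)\operatorname{tr}(\Gamma S)\big]dt. \tag{7}$$

**Step 4: changing blocks.** At a junction $s$, the new twist exceeds the old one at particle $i$ by

$$\lambda_s\cdot v_i-\frac{\eta L}4|v_i|^2\le\frac{(\lambda_s\cdot\omega_i)^2}{\eta L},$$

where $\omega_i$ is a unit vector along $v_i$. Given $\mathcal F_s$, each $\lambda_s\cdot\omega_i$ is centered Gaussian with variance at most $4L$.

For $n$ standard normal variables with any dependence, $\mathbb P(\max_iZ_i^2>x)\le ne^{-x/2}$, and so $\mathbb E\max_iZ_i^2\le2\ell$. Each junction therefore increases $\mathbb E\log\rho_s(e^{f})$ by at most $8\ell/\eta$.

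**Step 5: combine.** Initially $\rho_0(e^{f_0})=1$, and finally $f_T\ge0$. Sum (7) and the $N-1$ junction costs. Using (4) and $\Gamma S_t=P_{T-t}$, we obtain

$$\mathrm{MSE}\ge\mathcal B_T+(1-\eta)\mathcal V_T-\frac{17}4L\operatorname{tr}\Gamma-\frac{16\ell(N-1)}{\eta T}.$$

Since $L\le L_0$ and $(N-1)/T\le1/L_0$, the last two terms total at most $16.5\sqrt{\ell\operatorname{tr}\Gamma/\eta}$. ∎

### S1.2 Proof of Lemma 1

We first show that $(1+\gamma^2)y\le y_0$. Concavity of $p_t$ gives $\sigma_s^2\ge(s/t)^2\sigma_t^2$ for $s\le t$. With $\omega=2(a+\gamma_t)$,

$$y(t)\ge\sigma_t^2\int_0^t(s/t)^2e^{-\omega(t-s)}ds\ge\frac{\sigma_t^2}{\omega+3/t}.$$

The last step integrates $(s^3e^{\omega s})'\le(3+\omega t)s^2e^{\omega s}$. Put $F=y_0-(1+\gamma^2)y$. As $\dot\gamma\le1/5$ and $\gamma_t/t\le1/5$,

$$\dot F+2aF=\gamma\big[2(1+\gamma^2)y-2\dot\gamma y-\gamma\sigma^2\big]\ge\gamma y(1-2a\gamma)\ge0.$$

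Since $F(0)=0$, this proves $F\ge0$.

Next,

$$y_s(t)=y(t)+2\int_s^te^{-2a(t-t')}\gamma_{t'}y(t')\,dt',$$

which is strictly decreasing in $s$. This gives property 3 for any choice of the sequences.

As $t\to\infty$, we have $y(t)\to\bar y=(1/k+p^2)/(2a+2p)$, and $(1+p^2)\bar y=c_*:=p/k+p^3$. Moreover, locally uniformly in $b$,

$$y_{t-b}(t)\to\psi(b)=\bar y\Big(1+2p\int_0^be^{-2ax}dx\Big).$$

The function $\psi$ increases strictly from below $c_*$ to above $c_*$, because $ap<1$. Choose positive rationals $b,\Delta$ with $c_*<\psi(b)<\psi(b+\Delta)<c_*+\alpha$. For a large rational $t_1>b$, set $t_j=t_1+(j-1)\Delta$ and $s_j=t_j-b$ for $j\ge1$. The limits give properties 1 and 2 on $[t_1,\infty)$. On $[0,t_1)$, property 1 is the inequality $F\ge0$. ∎

### S1.3 Proof of Theorem 2

We use a standard fact about importance resampling.

**Lemma S1.** *Let $U_1,\dots,U_R$ be independent with law $\mathsf P$, let $f=d\mathsf Q/d\mathsf P$, and let $E$ be a measurable set. Suppose $\mathsf P(f^2)/R\to0$ and $\mathsf Q(E)\to1$ along a sequence. Then $Z=R^{-1}\sum_i(f\mathbf 1_E)(U_i)\to1$ in probability. For fixed $k$, the law of $k$ conditionally independent draws with weights $(f\mathbf 1_E)(U_i)$ is within $o(1)$ of $\mathsf Q^{\otimes k}$ in total variation.*

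*Proof.* Chebyshev's inequality gives the first claim. For a set $C$ of $k$-tuples, let $Z_C$ be the part of the expansion of $Z^k$ whose indices are distinct and whose tuple lies in $C$. Then $\mathbb EZ_C=\mathsf Q^{\otimes k}(C)+o(1)$, uniformly in $C$.

Terms with a repeated index total at most $k^2Z^{k-2}R^{-2}\sum_if(U_i)^2$, which tends to zero in probability. So the sum over all distinct indices tends to 1 in probability and has expectation tending to 1. It therefore converges in $L^1$, and it dominates every $Z_C$. Hence the probability of $C$ is at least $\mathbb E[Z_C/Z^k;Z>0]\ge\mathsf Q^{\otimes k}(C)-o(1)$, uniformly in $C$. ∎

For $\Gamma=I_d$ we have $S_t=p_{T-t}I_d$. Thus $\mathcal B_T/d\to p^3$ and $\mathcal V_T/d\to p$ as $T\to\infty$. The lower bounds follow from Theorem 1 by letting $d\to\infty$, then $\eta\to0$, then $T\to\infty$.

For the upper bounds we analyze Algorithm 1. Fix $k,\alpha,T,\varepsilon$, then a sufficiently small $\delta$, and let $d\to\infty$. The numbers of steps and clusters stay fixed. Constants in $O(\cdot)$ do not depend on $\delta$ or $d$.

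**Step 1: an ideal system.** Consider a cluster at $x$ and a step $[s,t]$. Let $\mathsf P$ be the law of a signal path started at $x$, and let $\mathsf Q_0$ be its tilt by the weight (3), given $Y$. By the Kallianpur–Striebel and Kalman–Bucy formulas, the endpoint under $\mathsf Q_0$ has law $\mathcal N(\hat x_t,p_\delta I_d)$. The normalizing constant is

$$\mathcal Z=\exp\Big(\int_s^t(\hat x-M)\cdot dJ-\frac12\int_s^t|\hat x-M|^2\Big).$$

Put $\mathsf Q=\mathsf Q_0$ for a follower and $d\mathsf Q=\chi\,d\mathsf Q_0$ for the leader.

In the ideal system, each cluster moves to the average of $k$ independent endpoints drawn from $\mathsf Q$. Its unnormalized mass is multiplied by $\mathcal Z$, by the factor in line 1 of Algorithm 1, and, for the leader, by $\Lambda^{-1}$. A birth halves the leader's mass.

The $d$ coordinates of the ideal locations and the data are independent and identically distributed Gaussian processes. Let $\hat y$ be the second moment of one coordinate of $\hat x-M$. By (5), within a step,

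$$\frac{d\hat y}{dt'}=-2(a+p_{t'-s})\hat y+(p_{t'}-p_{t'-s})^2 .$$

At a grid time, $\hat y$ jumps to $\hat y+p_\delta/k$ for a follower, and to $(1-\gamma_t\delta)^2\hat y+p_\delta/k$ for the leader. Since $p_\delta=\delta+O(\delta^2)$, this recursion agrees with the equations of Section 3.1 up to $O(\delta^2)$ per step. So $\hat y$ is within $O(\delta)$ of $y_{s_j}$ or $y$, respectively.

By the law of large numbers, $-(2/d)\log\mathcal Z\to\int_s^t\hat y$. Summing over steps, for every live cluster,

$$-\frac2d\log(\text{mass at time }t)\ \longrightarrow\ \int_0^tg+h(t)+O(\sqrt\delta) \tag{8}$$

in probability, with a deterministic limit. This holds both before and after resampling at a grid time $t$.

At every time some follower has $h=0$. For small $\delta$, the following therefore hold with probability tending to one:

- every live cluster has normalized mass at least $e^{-3\varepsilon d/4}$;
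- every cluster from which mass is removed has $h\ge\varepsilon-O(\delta)$, and so has normalized mass at most $e^{-\varepsilon d/4}$.

**Step 2: the hypotheses of Lemma S1.** For one coordinate, put $l=\int_s^tu\,dJ-\frac12\int_s^tu^2$. Given $\mathcal F_s$, the process $u$ is Gaussian. For small $\delta$, Cauchy–Schwarz and the exponential supermartingale give

$$\mathbb E[e^{3l}\mid\mathcal F_s]\le\mathbb E\big[e^{15\int_s^tu^2}\mid\mathcal F_s\big]^{1/2}\le e^{C\delta(1+u_s^2)}.$$

Let $f_0=d\mathsf Q_0/d\mathsf P$. Then $\log\mathsf P(f_0^3)$ is a sum of $d$ independent, identically distributed, nonnegative terms. Their mean is $O(\delta)$, by the last display, Jensen's inequality, and $\mathbb E\log\mathcal Z=O(\delta d)$. Also,

$$\mathsf Q_0(\chi^4)=\exp\big(6\gamma_t^2\delta^2|\hat x_t-M_t|^2/p_\delta\big).$$

Take $f=f_0\chi$, with $\chi=1$ for followers. With probability tending to one,

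$$\mathsf P(f^2)\le\mathsf P(f_0^3)^{1/2}\,\mathsf Q_0(\chi^4)^{1/2}\le e^{C'\delta d}.$$

Under the leader's law $\mathsf Q$,

$$d^{-1}\log\chi\to\frac{\gamma_t^2\delta^2\hat y}{2p_\delta}=\frac12\int_s^t\gamma^2y+O(\delta^2).$$

Hence $\mathsf Q(\chi\le\Lambda)\to1$ in probability.

**Step 3: coupling.** We claim that the filter can be coupled to the ideal system so that, with probability tending to one, it does not abort, the cluster locations coincide, and the masses agree up to factors $1+o(1)$.

Suppose this holds at time $s$. By Step 1, each cluster has $R\ge e^{\varepsilon d}$ particles. Given the past and $Y$, their paths are independent with law $\mathsf P$. Take $C'\delta<\varepsilon$ and apply Lemma S1, with $E=\{\chi\le\Lambda\}$ for the leader and no restriction for followers. It shows that the retained masses are $1+o(1)$ times the ideal ones, and that the draws can be coupled to the ideal draws.

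By Step 1 again, $\pi\to0$, and rounding changes each mass by a factor $1+o(1)$. This proves the claim by induction.

**Step 4: expectations.** By (8), $-(2/d)\log\rho_T(1)$ converges in probability to $\int_0^Tg+O(\sqrt\delta)$.

Even after an abort, resampling stays in the convex hull. The largest particle norm is therefore at most the sum, over the $T/\delta$ steps, of the largest noise excursion in that step. Since $\log n=O(d)$, Gaussian concentration gives $\mathbb E\sup_t|e_t|^4=O(d^2)$ for fixed $\delta$. By (4), $d^{-1}\log\rho_T(1)$ is bounded in $L^2$, so expectations converge. Lemma 1 now gives

$$\lim_{d\to\infty}\frac{\mathrm{MSE}}d\le\frac pk+p^3+\alpha+\frac1T\int_0^{t_1}y_0+O(\sqrt\delta).$$

This holds for arbitrarily small $\varepsilon$ and $\delta$, so a diagonal sequence has $\log n=o(d)$ and removes the last term. For noninteger $T$, run the filter to $\lceil T\rceil$. Let $T\to\infty$ and then $\alpha\to0$. Taking $k=1$ gives the unbiased limit, and letting $k\to\infty$ gives the barycentric limit. ∎

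### S1.4 Proof of Proposition 1

Let $C_t$ be the weighted covariance of the particles. Between grid times,

$$de=-(aI_d+C)e\,dt+(C-p_tI_d)\,dJ+\sum_iW_i\,dB^i,$$

and so

$$\frac d{dt}\mathbb E|e|^2\le-2a\,\mathbb E|e|^2+\mathbb E\|C-p_tI_d\|_F^2+d\,\mathbb E\sum_iW_i^2. \tag{9}$$

In (a), the diameter of the ensemble is $O(\sqrt\delta)$ in every $L^q$. Resampling adds to $e$ a conditionally centered vector with second moment $\operatorname{tr}C/(\tau+1)$. In (b), the diameter is bounded in every $L^q$, and resampling leaves $e$ unchanged. In both cases $\mathbb E|e_t|^2$ is therefore bounded uniformly in $\delta$.

Weights are reset at each grid time, so $\log(W_i/W_j)$ is the integral of $(x_i-x_j)\cdot(dJ-\frac12(u_i+u_j)\,dt)$ over at most one step. It tends to zero in $L^1$, uniformly in time. Thus $W_i\to1/n$ in probability.

In (a), $C\to0$ in $L^2$, and $\mathbb E\operatorname{tr}C=(1-1/K)d\delta+o(\delta)$ at the end of each step. Since $1/K+(1-1/K)/(\tau+1)=\theta$, (9) gives

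$$\limsup_{\delta\to0}\mathbb E|e_t|^2\le\frac{d(\theta+p^2)}{2a}=d\,\frac{\theta p+p^3}{1-p^2}.$$

In (b), $C-p_tI_d\to0$ in $L^2$ and $n=2d$, so $\limsup_{\delta\to0}\mathbb E|e_t|^2\le t/2$. Averaging over $t$ completes the proof. ∎

## References

- Acevedo, W., de Wiljes, J. and Reich, S. (2017). Second-order accurate ensemble transform particle filters. *SIAM J. Sci. Comput.* 39.
- Arasaratnam, I. and Haykin, S. (2009). Cubature Kalman filters. *IEEE Trans. Automat. Control* 54.
- Bain, A. and Crisan, D. (2009). *Fundamentals of Stochastic Filtering*. Springer.
- Beskos, A., Crisan, D. and Jasra, A. (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24.
- Beyer, H.-G. (2001). *The Theory of Evolution Strategies*. Springer.
- Bickel, P., Li, B. and Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287.
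- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Clark, J. M. C. (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*.
- Corenflos, A., Thornton, J., Deligiannidis, G. and Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.
- Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
- Heng, J., Bishop, A. N., Deligiannidis, G. and Doucet, A. (2020). Controlled sequential Monte Carlo. *Ann. Statist.* 48.
- Li, M., Meng, C. and Liu, J. S. (2026). Free-support Wasserstein resampling in sequential Monte Carlo. arXiv:2610.17924.
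- Reich, S. (2013). A nonparametric ensemble transform method for Bayesian inference. *SIAM J. Sci. Comput.* 35.
- Snyder, C., Bengtsson, T. and Morzfeld, M. (2015). Performance bounds for particle filters using the optimal proposal. *Mon. Weather Rev.* 143.
- Surace, S. C., Kutschireiter, A. and Pfister, J.-P. (2019). How to avoid the curse of dimensionality: scalability of particle filters with and without importance weights. *SIAM Review* 61. arXiv:1703.07879.
- Taghvaei, A. and Mehta, P. G. (2021). An optimal transport formulation of the ensemble Kalman filter. *IEEE Trans. Automat. Control* 66. arXiv:1910.02338.
- Weissman, T. (2010). The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inform. Theory* 56.
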